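# A tight tradeoff between features and pivots for oblivious large-margin simplex algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Karnin separate $n$ examples of margin $\lambda$ in $\mathbb R^d$ with $\mathrm{poly}(\log n,1/\lambda)$ simplex pivots. Their algorithm is *oblivious*: its features and its starting vertex are drawn without looking at the data. We determine how few pivots such an algorithm can make. Let $n^{-o(1)}\le\lambda\le0.99$ and $d\gg\lambda^{-2}\log n$. For $K$ features and $T\ll K$ pivots, the threshold for success is
$$T\ln(K/T)=(1+o(1))(\lambda^{-2}-1)\ln n .$$
The lower bound allows nonlinear features and every pivot rule. The upper bound is an explicit primal simplex algorithm. For constant margin it runs in near linear time with $O(\log n/\log\log n)$ pivots, and with a constant number of pivots if $d\ge n^{\Omega(1)}$.

## 1 Introduction

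Worst-case guarantees for the simplex method are rare, and linear classification is one of the few problems that has one. Hazan and Karnin [HK12] project the examples to about $\lambda^{-2}\log n$ random coordinates and perturb the resulting linear program. They then run the shadow vertex rule from a corner of a bounding box. This takes $\tilde O(\log^{11}n/\lambda^{14})$ pivots, and near linear time for constant margin.

One could try to improve each ingredient of this scheme. The projection could be replaced by other features, possibly nonlinear. The noise, the bounding constraints and the pivot rule could all be changed. Some restriction is needed, since preprocessing that sees the data can solve the problem itself and leave nothing to pivot on. We keep a restriction that [HK12] satisfies: the features and the starting constraints are chosen independently of the data.

In this paper we find the best pivot count under that restriction. The answer includes the leading constant when $n^{-o(1)}\le\lambda\le0.99$, the dimension is large, and the features greatly outnumber the pivots. It shows that the small dimension of the program in [HK12] is itself an obstacle. That program needs $\Omega(\lambda^{-2}\log n)$ pivots under every rule, while a wider program, still of near linear size, needs asymptotically fewer.

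### 1.1 Related work

The pivot bound of [HK12] comes from smoothed analysis [ST04, Ver09]. Bach and Huiberts [BH25] have since obtained $O(\sigma^{-1/2}k^{11/4}\log^{7/4}n)$ pivots in dimension $k$ with noise $\sigma$. At $k\approx\lambda^{-2}\log n$ this is still a power of $\log n$ larger than one. They also prove a lower bound for all pivot rules, but it uses $(4/\sigma)^k$ constraints, far more than $n$.

That random projection preserves margins is classical [AV06]. Known lower bounds for dimension reduction [JW13, LN17] require distances to be preserved, or they count bits. Neither kind applies to a classifier that has arbitrary real weights and needs only the correct signs.

Hatami, Hosseini and Meng [HHM23] used the Borsuk–Ulam theorem to bound the dimension of feature maps that serve *every* large-margin hyperplane. This approach was developed in [CMW25, FHV26], and our Lemma 9 belongs to it. A random feature map may fail on many hyperplanes, and randomness provably changes the answer [CMW25]. We therefore need an average-case bound, and one that survives the choice of $T$ features out of $K$ after the data are seen.

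Our algorithm combines two known ideas. Choosing one Gaussian vector from each of several groups is the encoder of sparse regression codes [VST14]; the best of many Gaussians is also used to estimate correlations [HS19]. The potential that guides the choice is the exponential loss of boosting [FS97]. We know of no earlier tradeoff between features and pivots.

## 2 Preliminaries

### 2.1 Linear classification

A *$\lambda$-instance* consists of $n$ examples $(a_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|a_i\|\le1$, such that some unit vector $w$ satisfies $y_i\langle a_i,w\rangle\ge\lambda$ for all $i$. We assume throughout that $0<\lambda\le0.99$, and write
$$\theta(r)=\frac r{\sqrt{1-r^2}},\qquad \kappa=\lambda^{-2}-1=\theta(\lambda)^{-2}.$$
On $(0,0.995]$ we have $\theta\le10$ and $d\ln\theta/d\ln r=1/(1-r^2)\le101$. Hence
$$\theta(r')\le(r'/r)^{101}\,\theta(r)\qquad(0<r\le r'\le0.995).\tag{1}$$

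### 2.2 Oblivious simplex algorithms

A *basis* of a linear program is a set of linearly independent constraints, as many as there are variables. Its solution makes these constraints tight. A *pivot* replaces one member of the basis.

**Definition 1.** An *oblivious simplex algorithm with $K$ features* works as follows.

1. Knowing only $n,d,\lambda$, it draws a Borel map $\varphi:\mathbb R^d\to\mathbb R^K$ and $K$ linearly independent affine *starting constraints* on a vector $x\in\mathbb R^K$.
2. It reads the instance and builds any linear program whose variables include $x$ and whose constraints include the starting constraints.
3. It pivots from a basis that contains the starting constraints.

It *succeeds* if the solution of its last basis satisfies $y_i\langle\varphi(a_i),x\rangle>0$ for all $i$.

The objective, the other variables and constraints, and the pivot rule may depend on the data in any way. Intermediate bases need not be feasible.

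Algorithm 1 of [HK12] has this form. Its variables are the projected weights and the margin variable, whose feature is zero. Its starting constraints are the perturbed box constraints and the lower bound on the margin variable that define its first vertex.

### 2.3 Statement of our results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C\lambda^{-2}$ and $d\ge C\lambda^{-2}\ln n$. There is a distribution on $\lambda$-instances such that, whenever $0\le T\le K$ and*
$$T\ln\frac{CK}{T}\le(1-\varepsilon)\,\kappa\ln(n\lambda^2),\tag{2}$$
*every oblivious simplex algorithm with $K$ features has probability at most $\varepsilon$ of succeeding within $T$ pivots. For $T=0$ the left side of (2) is read as zero.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge2$, $T\ge1$ and*
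$$T\ln\frac{K}{CT}\ge(1+\varepsilon)\,\kappa\ln n.\tag{3}$$
*Algorithm 1 below is oblivious, uses at most $K$ linear features, and performs $O(n(d+K)\lambda^{-2}\log n)$ real operations. On every $\lambda$-instance, with probability at least $1-3n^{-1/C}$, it reaches an optimal vertex in $T$ nondegenerate improving pivots and returns a separating hyperplane in $\mathbb R^d$. The solution has margin $\Omega(\lambda)$ on the projected examples. Implied constants depend only on $\varepsilon$.*

The $n\times K$ feature matrix has near linear size when $K\le d\,\mathrm{polylog}(n)$. Fix $c\ge0$. Let $T^*$ be the least number of pivots with which an oblivious simplex algorithm with at most $d(\ln n)^c$ features succeeds with probability at least $1/2$ on every $\lambda$-instance.

**Corollary 3.** *As $n\to\infty$:*

1. *If $\lambda$ is fixed and $d=(\ln n)^{a+o(1)}$ for a fixed $a>1$, then $T^*=(1+o(1))\dfrac{\kappa\ln n}{(a+c-1)\ln\ln n}$.*
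2. *If $\lambda\ge(\ln n)^{-O(1)}$ and $(\ln n)^{\omega(1)}\le d\le n^{o(1)}$, then $T^*=(1+o(1))\dfrac{\kappa\ln n}{\ln d}$.*
3. *If $\lambda$ and $\alpha>0$ are fixed, $d=n^{\alpha+o(1)}$, and $\kappa/\alpha$ is not an integer, then $T^*=\lceil\kappa/\alpha\rceil$ for all large $n$.*

*These counts are attained in time $\tilde O(nd)$: within any fixed factor $1+\varepsilon$ in the first two cases, and exactly in the third.*

For example, with margin $1/2$, $d=n^{0.4}$ and $n$ large, eight pivots suffice and seven do not.

**The cost of reducing the dimension.** Suppose that $K=O(\lambda^{-2}\log n)$, $\lambda\ge n^{-1/3}$, and $d$ is as in Theorem 1. Since $z\ln(C/z)\to0$ as $z\to0$, the theorem forces $\Omega(\lambda^{-2}\log n)$ pivots. No change of pivot rule or noise can take the program of [HK12] below this number.

## 3 Our Techniques

Among $m$ Gaussian vectors, the one best aligned with the separator has a component of about $\sqrt{2\ln m}$ along it. Adding this vector to the current classifier divides the exponential loss by about $m^{1/\kappa}$. We write a linear program in which each such addition is one pivot. The same loss certifies that no example blocks the edge.

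For the lower bound, $T$ pivots leave at least $K-T$ starting constraints tight. The output therefore lies in one of $\binom KT$ flats of dimension $T$, all fixed in advance. We draw a Gaussian vector $w$ and examples correlated with it, and proceed in three steps.

First, the best classifier in one flat has error at least $e^{-O(1+\lambda^2T)}$ on average over $w$. To prove this we place a Boolean cube of possible vectors $w$ in Gaussian space. If the error were smaller, the vectors served by the flat would shatter many coordinates of the cube. The Borsuk–Ulam theorem rules this out.

Second, the error changes slowly as $w$ moves. Gaussian isoperimetry then limits the gain from choosing the best flat. The constants of the first step multiply only $T$, while this step gives the exact coefficient of $\ln\binom KT$.

Third, a compression argument turns the bound on the error into non-separability of a finite sample.

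## 4 Tool Set

### 4.1 Dimension reduction

**Theorem 4** ([JL84]; see [AV06]). *There is an absolute constant $C_0$ such that the following holds for $n\ge2$ and $\zeta\in(0,1)$. Let $M$ be a $k\times d$ matrix of independent $N(0,1/k)$ entries, with $k\ge C_0\zeta^{-2}\ln n$. For any $n+1$ vectors of norm at most one, with probability at least $1-1/n$, the map $M$ preserves all their inner products and squared norms up to an additive $\zeta$.*

### 4.2 Gaussian measure

Let $\bar\Phi(s)=\Pr[N(0,1)\ge s]$. We use $\bar\Phi(s)\le\frac12e^{-s^2/2}$ for $s\ge0$, and $\bar\Phi(s)=e^{-(1+o(1))s^2/2}$ as $s\to\infty$.

**Theorem 5.** *Let $g$ be standard Gaussian in $\mathbb R^d$, and let $E$ be a Borel set with $\Pr[g\in E]\ge\bar\Phi(a)$, where $a\ge0$. For all $v\in\mathbb R^d$ and $R\ge0$:*

1. $\Pr[g+v\in E]\ge\bar\Phi(a+\|v\|)$.
2. $\Pr[\mathrm{dist}(g,E)>a+R]\le e^{-R^2/2}$.
3. $\Pr[\|g\|>\sqrt d+R]\le e^{-R^2/2}$.

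Part 1 is the Neyman–Pearson lemma for two shifted Gaussians. Parts 2 and 3 are Gaussian isoperimetry and concentration; see [Led01].

### 4.3 Antipodes and shattering

**Theorem 6** (Borsuk–Ulam; see [Mat03]). *A continuous odd map from the unit sphere of $\mathbb R^D$ to $\mathbb R^k$ has a zero if $k<D$.*

A family in $\{\pm1\}^D$ *shatters* a set of coordinates if it realizes every sign pattern on that set.

**Theorem 7** (Sauer–Shelah [Sau72]). *A family in $\{\pm1\}^D$ that shatters no set of more than $D/4$ coordinates has at most $\sum_{i\le D/4}\binom Di\le2^{0.82D}$ members.*

## 5 Algorithm and Analysis

Given $\varepsilon$, fix $\eta\in(0,1/4)$ small enough that
$$(1-\eta)^3(1-2\eta)^{202}(1+\varepsilon)\ge1+\eta.\tag{4}$$

---

**Algorithm 1** wide simplex

1. Input: a $\lambda$-instance and integers $K,T$.
2. Set $m=\lfloor K/(2T)\rfloor$, $\;r=(1-2\eta)\lambda$, $\;k=\lceil C_0(\eta\lambda)^{-2}\ln n\rceil$, and
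$$\rho=\sqrt{2(1-\eta)\ln m},\qquad\beta=\frac{r\rho}{1-r^2},\qquad\mu=\frac{(1-\eta)r\rho}2,\qquad B=\frac{(1+\eta)\ln n}\beta .$$
3. (Projection.) Draw $M$ as in Theorem 4, and put $\hat a_i=y_iMa_i/\sqrt{1+\eta\lambda}$.
4. (Features.) Split $[2mT]$ into groups $G_1,\dots,G_T$ of size $2m$. Independently for each group, let its vectors $g_j\in\mathbb R^k$ be $m$ independent standard Gaussians and their negatives. Put $H_{ij}=\langle\hat a_i,g_j\rangle$.
5. (Program.) Start at $x=0$ in
$$\max\sum_jx_j\quad\text{s.t.}\quad x\ge0,\qquad\sum_{j\in G_t}x_j\le1\ \ \forall t,\qquad s_i(x):=B+\sum_j(H_{ij}-\mu)x_j\ge0\ \ \forall i.\tag{5}$$
6. (Pivots.) For $t=1,\dots,T$, choose $j_t\in G_t$ minimizing $\sum_ie^{-\beta s_i(x+e_{j_t})}$. If some $s_i(x+e_{j_t})\le0$, report failure. Otherwise pivot to $x+e_{j_t}$.
7. Return $M^\top v$, where $v=\sum_jx_jg_j$.

---

The projection serves only to make the features cheap to compute. We first bound the effect of a single pivot.

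**Lemma 8.** *Let $m\ge m_0(\eta)$. Let $\hat w\in\mathbb R^k$ be a unit vector, and let $g_*$ be the vector of a given group that maximizes $\langle g_j,\hat w\rangle$. Every fixed $\hat a$ with $\|\hat a\|\le1$ and $\langle\hat a,\hat w\rangle\ge r$ satisfies*
$$\mathbf E\,e^{-\beta(\langle\hat a,g_*\rangle-\mu)}\le1 .$$

*Proof.* Write $g_*=Z\hat w+g'$. Here $Z\ge0$ is the largest absolute value of $m$ standard normals, and $g'$ is an independent standard Gaussian in $\hat w^\perp$. Put
$$Q=\theta(r)^2\rho^2=\beta r\rho=\beta^2(1-r^2),\qquad p=\Pr[Z<\rho].$$
The component of $\hat a$ in $\hat w^\perp$ has squared norm at most $1-r^2$. Therefore
$$\mathbf E\,e^{-\beta\langle\hat a,g_*\rangle}\le e^{Q/2}\,\mathbf E\,e^{-\beta rZ}\le e^{Q/2}\big((1-p)e^{-Q}+p\big)\le\exp\big(-Q/2+pQe^Q\big).$$
The last step uses $1+p(e^Q-1)\le\exp(pQe^Q)$.

Now $e^Q\le m^{200}$, whereas $p\le\exp(-2m\bar\Phi(\rho))=\exp(-m^{\eta-o(1)})$. So $pe^Q\le\eta/2$ for $m\ge m_0(\eta)$. The expectation is then at most $e^{-(1-\eta)Q/2}=e^{-\beta\mu}$. ∎

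*Proof of Theorem 2.* Take $C\ge\max(8,4m_0,1/\eta)$. By (3), $K>CT$. Hence $m\ge\max(2,m_0)$ and $m\ge K/(CT)$. The features are $a\mapsto\langle Ma,g_j\rangle$ and the starting constraints are $x\ge0$, so the algorithm is oblivious.

Let $w$ be a unit separator of margin $\lambda$. By Theorem 4, with probability at least $1-1/n$ we have $\|\hat a_i\|\le1$ and
$$\langle\hat a_i,\hat w\rangle\ge\frac{(1-\eta)\lambda}{1+\eta\lambda}\ge r\qquad\text{for all }i,\quad\text{where }\hat w=\frac{Mw}{\|Mw\|}.$$
Fix such an $M$.

**Feasibility.** Let $x^t=e_{j_1}+\dots+e_{j_t}$, where for the analysis the selections continue even after a failure. Let $W_t=\sum_ie^{-\beta s_i(x^t)}$, so that $W_0=n^{-\eta}$. Group $t$ is independent of the earlier groups, and the selected vector does at least as well as $g_*$. By Lemma 8, $W_t$ is a nonnegative supermartingale. The maximal inequality gives $\Pr[\max_tW_t\ge1]\le n^{-\eta}$. Outside this event, $s_i(x^t)>0$ for all $i$ and $t$.

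**The path.** The constraints tight at $x^t$ are then exactly the first $t$ group constraints and the nonnegativity constraints of the unselected variables. These are $2mT$ linearly independent constraints, so $x^t$ is a nondegenerate vertex. Releasing $x_{j_{t+1}}\ge0$ gives the edge direction $e_{j_{t+1}}$. Every $s_i$ is positive on the segment from $x^t$ to $x^{t+1}$, so the ratio test stops at the group constraint. Thus each step is one pivot and raises the objective by one. The final value $T$ is optimal.

**Separation.** By (1), (3) and (4),
$$(1-\eta)\beta\mu T=(1-\eta)^3\theta(r)^2\,T\ln m\ge(1+\eta)\ln n=\beta B .$$
Hence $\langle\hat a_i,v\rangle\ge\mu T-B\ge\eta\mu T>0$ for all $i$, and $M^\top v$ separates the instance.

**Margin.** There are $(2m)^T$ ways to select one vector from each group, and each sum has law $N(0,TI_k)$. By Theorem 5(3), with probability at least $1-1/n$,
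$$\|v\|\le\sqrt T\Big(\sqrt k+\sqrt{2T\ln(2m)+2\ln n}\Big)=O(T\sqrt{\ln m}).$$
Here we used that $k$ and $\ln n$ are $O(T\ln m)$, by (3). Since $\mu=\Theta(\lambda\sqrt{\ln m})$, the margin of $v/\|v\|$ is $\Omega(\lambda)$. The three failure probabilities sum to at most $3n^{-1/C}$.

**Running time.** The projection costs $O(ndk)$ and the matrix $H$ costs $O(nKk)$. With the slacks stored, each pivot costs $O(nm)$. ∎

## 6 The Lower Bound

Fix $r\in(0,1)$ and write $\theta=\theta(r)$. Let $w,g$ be independent standard Gaussians in $\mathbb R^d$, and let
$$u=rw+\sqrt{1-r^2}\,g.$$
For an odd Borel map $\psi:\mathbb R^d\to\mathbb R^k$, $k\ge1$, define
$$e(w,x)=\Pr_g[\langle\psi(u),x\rangle\le0],\qquad\mathrm{err}_\psi(w)=\inf_{x\in\mathbb R^k}e(w,x).$$
The law of $u$ given $w$ is Lipschitz in $w$ in total variation. So the functions $e(\cdot,x)$ are uniformly Lipschitz, and $\mathrm{err}_\psi$ is continuous.

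We prove four lemmas and then Theorem 1. The first is combinatorial. Split $[D]$ into $t$ blocks, and call $I\subseteq[D]$ *admissible* if it consists of exactly $h\ge1$ coordinates of one block. For each admissible $I$ and each $\tau\in\{\pm1\}^I$, let a vector $P(I,\tau)\in\mathbb R^k$ be given, with $P(I,-\tau)=-P(I,\tau)$. Call $\sigma\in\{\pm1\}^D$ *separable* if some $x$ satisfies $\langle P(I,\sigma_I),x\rangle>0$ for all admissible $I$.

**Lemma 9.** *The separable vectors shatter no set of more than $k+t(h-1)$ coordinates.*

*Proof.* Put $q=t(h-1)$, and suppose that $J$ is shattered with $|J|>k+q$. For $z\in\mathbb R^J$ let
$$F(z)=\sum_{I\subseteq J\text{ admissible}}\Big(\prod_{l\in I}|z_l|\Big)P(I,\operatorname{sign}z_I),$$
where a term is zero if its product is zero. This map is continuous and odd. Let $V$ be a $q\times|J|$ Vandermonde matrix with distinct nodes, so that any $q$ of its columns are independent. By Theorem 6, some unit vector $z$ satisfies $F(z)=0$ and $Vz=0$.

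Since $Vz=0$, the vector $z$ has more than $q$ nonzero coordinates. At least $h$ of them lie in one block, so some product in $F(z)$ is positive. As $J$ is shattered, some separable $\sigma$ agrees with $\operatorname{sign}z$ on the support of $z$. Its separator $x$ gives $\langle F(z),x\rangle>0$, a contradiction. ∎

**Lemma 10.** *Every odd Borel map $\psi:\mathbb R^d\to\mathbb R^k$ satisfies*
$$\mathbf E\,\mathrm{err}_\psi(w)\ge e^{-A},\qquad\text{where }A=200(1+\theta^2k).$$

*Proof.* For any $\nu>0$, the open sets $\{w:e(w,x)<\mathrm{err}_\psi(w)+\nu\}$, indexed by $x$, cover $\mathbb R^d$. A countable subcover gives a Borel choice $x(w)$ that is within $\nu$ of the infimum. So it suffices to prove, for every Borel choice $x(\cdot)$, that
$$\delta:=\Pr[\langle\psi(u),x(w)\rangle\le0]\ge e^{-A}.$$

Take $t$ blocks of size $b$, and put $D=tb$. Let $h\le b$ satisfy $h/D\ge r^2$, and put $c=r\sqrt{D/h}\le1$. Let $\xi_0,\dots,\xi_D$ be independent standard Gaussians in $\mathbb R^d$, and define
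$$w_\sigma=\frac c{\sqrt D}\sum_{l=1}^D\sigma_l\xi_l+\sqrt{1-c^2}\,\xi_0,\qquad u_{I,\tau}=\frac1{\sqrt h}\sum_{l\in I}\tau_l\xi_l,\qquad P(I,\tau)=\psi(u_{I,\tau}).$$
Lemma 9 applies to $P$ for every outcome of the $\xi_l$.

The vectors $w_\sigma$ and $u_{I,\sigma_I}$ are jointly Gaussian and standard, with cross-covariance $c\sqrt{h/D}=r$ times the identity. So they have the joint law of $(w,u)$. Call a block *bad for $\sigma$* if it contains an admissible $I$ with $\langle P(I,\sigma_I),x(w_\sigma)\rangle\le0$, and *good* otherwise. By a union bound, a given block is bad for a given $\sigma$ with probability at most $2^b\delta$.

*Case $r\ge1/4$.* Take $t=1$, $\;b=D=\lceil k/(1-r^2)\rceil$ and $h=D-k$. Then $h\ge1$ and $h/D\ge r^2$. By Lemma 9 the set $[D]$ is not shattered. So in every outcome the block is bad for some $\sigma$, which gives $1\le4^D\delta$. Since $D\le1+\theta^2k/r^2\le1+16\theta^2k$, the claim follows.

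*Case $r<1/4$.* Take
$$t=\lfloor1/(8r^2)\rfloor,\qquad h=\max(3,\lceil2k/t\rceil),\qquad b=8h.$$
Then $h/D=1/(8t)\ge r^2$. Also $t\ge1/(16r^2)$, so $h\le3+32r^2k$.

Suppose that $2^b\delta\le1/4$. Fix an outcome in which at most a quarter of all pairs of a block and a vector $\sigma$ are bad. At least half of the vectors $\sigma$ then have at least $t/2$ good blocks. Hence some set of $t'\ge t/2$ blocks is the set of good blocks for at least $2^{D-1-t}$ vectors $\sigma$.

Restrict these vectors to the $D'=8ht'$ coordinates of those blocks. We obtain at least $2^{D'-1-t}$ distinct restrictions, each separable with respect to those $t'$ blocks. By Lemma 9 they shatter at most $k+t'h\le2t'h=D'/4$ coordinates. Theorem 7 gives $D'-1-t\le0.82D'$, that is,
$$1.44\,ht'\le t+1\le3t'.$$
This contradicts $h\ge3$. Therefore $\delta>2^{-8h-2}\ge2^{-26-256r^2k}\ge e^{-A}$. ∎

The next lemma turns this average into a tail bound.

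**Lemma 11.** *For $\psi$ and $A$ as above and any $R\ge0$, with probability at least $1-e^{-R^2/2}$ over $w$,*
$$\mathrm{err}_\psi(w)\ge\bar\Phi\big((1+\theta)\sqrt{2A}+\theta R\big).$$

*Proof.* Let $a=\sqrt{2A}$, and let $E$ be the closed set on which $\mathrm{err}_\psi\ge e^{-A}/2$. Since $\mathrm{err}_\psi\le1$, Lemma 10 gives $\Pr[w\in E]\ge e^{-A}/2\ge\bar\Phi(a)$. By Theorem 5(2), with the stated probability some $w'\in E$ satisfies $\|w-w'\|\le a+R$.

For every $x$ we have $e(w',x)\ge\bar\Phi(a)$. Replacing $w'$ by $w$ in the definition of $u$ has the same effect as shifting $g$ by $\theta(w-w')$. Theorem 5(1) gives $e(w,x)\ge\bar\Phi(a+\theta(a+R))$ for every $x$. ∎

The last lemma is the standard sample compression bound [LW86].

**Lemma 12.** *Fix $w$ with $\mathrm{err}_\psi(w)\ge\delta$. Let $u_1,\dots,u_N$ be independent copies of $u$ given $w$, where $N\ge k$. The probability that some $x$ satisfies $\langle\psi(u_i),x\rangle>0$ for all $i$ is at most $\binom Nke^{-\delta(N-k)}$.*

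*Proof.* If such an $x$ exists, the point $p$ of least norm in the convex hull of the $\psi(u_i)$ is nonzero. It satisfies $\langle\psi(u_i),p\rangle\ge\|p\|^2>0$ for all $i$. By Carathéodory's theorem in the supporting hyperplane at $p$, it lies in the hull of $k$ of the points, and it is the point of least norm in that hull.

Now fix a set of $k$ indices. The point of least norm that it determines is independent of the other samples. Each of them has positive inner product with that point with probability at most $1-\delta$. A union bound over the sets completes the proof. ∎

*Proof of Theorem 1.* Fix $\eta\le\min(1/200,\varepsilon/4)$ with $(1+\eta)^{203}(1-\varepsilon)\le1-\varepsilon/2$. Put
$$r=(1+\eta)\lambda,\qquad\theta=\theta(r)\le10,\qquad\Lambda=\ln(n\lambda^2),\qquad N=\lfloor n/2\rfloor .$$
By increasing $C$ we may assume that $\Lambda$ is as large as needed in terms of $\varepsilon$.

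**The instance.** Draw $w$, and then $u_1,\dots,u_N$ independently given $w$. Write $\bar u=u/\|u\|$. The examples are $(\bar u_i,+1)$ and $(-\bar u_i,-1)$, with one example repeated if $n$ is odd.

The quantities $\|w\|^2/d$, $\|u_i\|^2/d$ and $\langle w,u_i\rangle/d$ have means $1$, $1$ and $r$. Each is an average of $d$ independent subexponential variables. By Bernstein's inequality, each is within $\eta\lambda/2$ of its mean except with probability $2e^{-\Omega(d\eta^2\lambda^2)}$. For large $C$, all of these bounds hold together with probability at least $1-\eta$. In that case the margin is at least
$$\frac{(1+\eta/2)\lambda}{1+\eta\lambda/2}\ge\lambda.$$
The distribution in the theorem is conditioned on this event. We work without the conditioning until the end.

**The reachable classifiers.** Fix the map $\varphi$ and the starting constraints, which are independent of the instance. After at most $T$ pivots, at least $K-T$ starting constraints remain in the basis. So $x$ lies in one of $L=\binom KT$ fixed affine subspaces of dimension $T$.

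Each subspace lies in the linear span of $k=T+1$ vectors $v_1,\dots,v_k$. Associate with it the odd map
$$\psi(u)=\big(\langle\varphi(\bar u)-\varphi(-\bar u),v_l\rangle\big)_{l=1}^k,\qquad\psi(0)=0.$$
If $x=\sum_lx'_lv_l$ classifies both $\bar u_i$ and $-\bar u_i$ correctly, then $\langle\psi(u_i),x'\rangle>0$. So success implies the event of Lemma 12 for one of these $L$ maps.

**Their error.** Apply Lemma 11 with $R^2=2\ln(L/\eta)$. With probability at least $1-\eta$, all $L$ maps have error at least $\bar\Phi(s)$, where $s=(1+\theta)\sqrt{2A}+\theta R$. For a constant $C_1$ depending only on $\eta$,
$$\frac{s^2}2\le(1+\eta)\theta^2\ln\frac L\eta+\Big(1+\frac1\eta\Big)(1+\theta)^2A\le(1+\eta)\theta^2(\ln L+C_1T)+C_1 .$$
Take $\ln C\ge1+C_1$. Since $\ln L\le T\ln(eK/T)$, we obtain
$$\frac{s^2}2\le(1+\eta)\,\theta^2\,T\ln\frac{CK}T+C_1.\tag{6}$$
By (1) and (2), the right side is at most $(1-\varepsilon/2)\Lambda+C_1$. For large $\Lambda$, all the errors are therefore at least $\delta=e^{-(1-\varepsilon/3)\Lambda}$.

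**The sample.** By (2), both $T$ and $\ln L$ are at most $\Lambda/\lambda^2$. So $k\le\bar k:=2\Lambda/\lambda^2$. Recall that $n=e^\Lambda/\lambda^2$. For large $\Lambda$ we have $N-k\ge n/4$ and
$$\ln\binom Nk\le\bar k\ln\frac{en}{\bar k}\le\frac{2\Lambda^2}{\lambda^2}.$$
For any $w$ at which all the errors are at least $\delta$, Lemma 12 bounds the probability of success by
$$L\binom Nke^{-\delta n/4}\le\exp\Big(\lambda^{-2}\big(\Lambda+2\Lambda^2-\tfrac14e^{\varepsilon\Lambda/3}\big)\Big)\le\eta .$$
The total probability of success is at most $2\eta$. After conditioning on the margin event it is at most $2\eta/(1-\eta)\le\varepsilon$. ∎

*Proof of Corollary 3.* Let $K=\lfloor d(\ln n)^c\rfloor$; an algorithm with fewer features can be padded with zero features. In all three cases the assumptions of Theorem 1 on $n$ and $d$ hold for large $n$, and $\ln(n\lambda^2)=(1+o(1))\ln n$.

Let $T\ge1$ be within a constant factor of the claimed value. Up to a factor $1+o(1)$, both $\ln(CK/T)$ and $\ln(K/(CT))$ equal $(a+c-1)\ln\ln n$ in the first case, $\ln d$ in the second, and $\alpha\ln n$ in the third.

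In the first two cases the claimed value tends to infinity, so rounding is negligible. Theorems 1 and 2 with arbitrarily small $\varepsilon$ give the result. In the third case, for a small fixed $\varepsilon$, the integer $\lceil\kappa/\alpha\rceil-1$ satisfies (2) and $\lceil\kappa/\alpha\rceil$ satisfies (3). The running time follows from Theorem 2. ∎

## 7 Discussion

For the constant and inverse polylogarithmic margins that motivate [HK12], an oblivious simplex algorithm in high dimension must use its pivots to select among about $n^\kappa$ possibilities. With $K\gg T$ features, $T$ pivots select among about $(K/T)^T$, and this count is both necessary and sufficient.

The results have three limits.

- For polynomially small margins, $\ln(n\lambda^2)$ in Theorem 1 and $\ln n$ in Theorem 2 differ. They agree up to a constant factor when $\lambda\ge n^{-1/2+\Omega(1)}$.
- The lower bound counts all $K$ features, including very sparse or implicitly represented ones. So Corollary 3 concerns feature matrices of near linear size, and not every conceivable algorithm with near linear running time.
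- All improving edges along our path have the same reduced cost. Our rule is thus Dantzig's rule with a particular way of breaking ties, and the tie-breaking does the work. We do not know whether the shadow vertex rule can attain the tradeoff.

### 7.1 Allowing errors

If some examples may be misclassified, the two analyses give the same rate for every $\lambda\le0.99$. For a successful projection, the inequality $\mathbf EW_T\le W_0$ shows that the sum of the selected vectors misclassifies an expected fraction at most
$$e^{-\beta\mu T}=m^{-(1-O(\eta))T/\kappa}.$$
Conversely, by (6), with probability at least $1-\eta$ every classifier reachable in $T$ pivots errs on a fresh example from the unconditioned distribution of Section 6 with probability at least $\Omega_\eta\big((CK/T)^{-(1+O(\eta))T/\kappa}\big)$. When $K\gg T$, the best possible rate is therefore to divide the error by about $(K/T)^{\lambda^2/(1-\lambda^2)}$ per pivot.

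## References

[AV06] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63, 2006.

[BH25] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[CMW25] B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. In *STOC*, 2025. arXiv:2411.10784.

[FHV26] F. Frick, K. Hosseini and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.

[HHM23] H. Hatami, K. Hosseini and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. In *STOC*, 2023.

[HK12] E. Hazan and Z. Karnin. A provably efficient simplex algorithm for classification. In *NIPS*, 2012.

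[HS19] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 65, 2019.

[JL84] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

[JW13] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9, 2013.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[LN17] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

[LW86] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[Mat03] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13, 1972.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

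[Ver09] R. Vershynin. Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method. *SIAM J. Comput.*, 39, 2009.

[VST14] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 60, 2014.
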